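\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uk}{{\underline{k}}}

\begin{document}

\title{\textbf{Mean-field approximation of forward-backward stochastic control systems with delay can be logarithmically slow}}
\author{Claude}
\date{Autonomous unpublished manuscript}
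\maketitle

\begin{abstract}
We compare a mean-field forward-backward control problem having one pointwise delay with the cooperative $N$-agent problem that it is meant to approximate. For every $r$ we construct a system in $\R^5$, with time-dependent $C^r_b$ coefficients and degenerate noise, whose $N$-agent values converge to the mean-field value with an error of exact order $(\log N)^{-\alpha}$ for some $\alpha>0$. There is no common noise, and the agents interact through the mean of one coordinate. A variant with $C_b^\infty$ coefficients has no algebraic rate. Conversely, for Lipschitz data and a compact control set, the $N$-agent values converge with error $O(\sqrt{\log\log N/\log N})$ to the value of the mean-field problem with a public signal. Under the same assumptions the rate is algebraic if the delay is absent, and also if the cost is additive. Slow convergence therefore requires delay and recursive costs together. The example is built from an interactive proof over a finite field.
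\end{abstract}

\textbf{Key words}: Mean-field control; Forward-backward stochastic differential equation with delay; Recursive utility; Rate of convergence; Interactive proof

\textbf{MSC-classification}: 93E20; 60H10; 49N80

\section{Introduction}

We consider the controlled mean-field system with one pointwise delay
\begin{equation}\label{mf}
\left\{
\begin{aligned}
dX(t)&=b(t,X(t),X(t-l),P_{X(t)},v(t))dt+\sigma(t,X(t),X(t-l),P_{X(t)},v(t))dW(t),\\
-dY(t)&=f(t,X(t),X(t-l),Y(t),Z(t),P_{(X(t),Y(t))},v(t))dt-Z(t)\cdot dW(t),\\
X&=x_0\ \text{ on }[-l,0],\qquad Y(T)=\Phi(X(T),P_{X(T)}).
\end{aligned}
\right.
\end{equation}
Here $X$ takes values in $\R^n$, $Y$ is real, $W$ is a $d$-dimensional Brownian motion, and $l>0$. The control $v$ is adapted to $W$ and takes values in a compact set $U$, which may be nonconvex. The cost is $J(v)=Y(0)$, and $V$ is its infimum.

Hao and Meng \cite{HM} study necessary conditions for the scalar version of this problem, and they motivate it by a market with many investors. Minimizing $J$ takes into account the effect of $v$ on the laws, so the corresponding finite problem is cooperative, see \cite{CDL}. For independent Brownian motions $W^1,\dots,W^N$ it reads
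\begin{equation}\label{N}
\left\{
\begin{aligned}
dX^i(t)&=b(t,X^i(t),X^i(t-l),\nu^N(t),v^i(t))dt+\sigma(t,X^i(t),X^i(t-l),\nu^N(t),v^i(t))dW^i(t),\\
-dY^i(t)&=f(t,X^i(t),X^i(t-l),Y^i(t),Z^{ii}(t),\mu^N(t),v^i(t))dt-\sum_{j=1}^NZ^{ij}(t)\cdot dW^j(t),\\
X^i&=x_0\ \text{ on }[-l,0],\qquad Y^i(T)=\Phi(X^i(T),\nu^N(T)),
\end{aligned}
\right.
\end{equation}
where $\nu^N(t)$ and $\mu^N(t)$ are the empirical measures of the $X^i(t)$ and of the $(X^i(t),Y^i(t))$. A planner who observes all the noises minimizes $J_N=N^{-1}\sum_iY^i(0)$, and $V_N$ is the infimum. We want to know how large $N$ must be before a mean-field model describes (\ref{N}). Three lines of work lead to this problem.

First, much is known about optimality conditions. Peng's global maximum principle \cite{Peng} was extended to recursive costs by Hu \cite{Hu} and to delay equations by Meng, Shi, Wang and Zhang \cite{MSWZ}. Recent papers treat delay together with mean-field interaction \cite{GMW} or with a backward equation \cite{Li}. For mean-field forward-backward control see also \cite{Huang,SZ}. To use such conditions for a finite population, one needs an estimate of the approximation error.

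Second, this error has been studied in depth for additive costs, that is, when $f$ depends neither on $(y,z)$ nor on the law of $Y$. Lacker \cite{Lacker} and Djete, Possama\"i and Tan \cite{DPT} proved convergence of the values, the latter with path dependence and common noise. For Markovian problems, Cardaliaguet, Daudin, Jackson and Souganidis \cite{CDJS} obtained an algebraic rate without convexity in the measure. Daudin, Delarue and Jackson \cite{DDJ} obtained the rate $N^{-1/2}$ for sufficiently regular data. Algebraic rates with degenerate noise are given in \cite{CDJM}.

Third, uncontrolled backward particle systems also converge at algebraic rates, see \cite{BDLP,LT,GHW}. For controlled forward-backward populations, Wang, Wang and Xiong \cite{WWX} construct asymptotically optimal strategies in a linear-quadratic model.

These results suggest the following question: does $V_N$ converge at an algebraic rate, at least for smooth coefficients that depend on the population through finitely many moments? We show that the answer is no. There are two obstacles to finding the correct rate.

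(i) Recursive costs are sensitive to the time at which uncertainty is resolved \cite{KP,Lazrak}. The planner may therefore profit from public lotteries, which can be drawn from the noise of a single agent. The right comparison is then with the value $V^\circ\le V$ of (\ref{mf}) when controls may depend on an additional public Brownian motion, and laws are conditioned on it. A rate requires an explicit imitation of an arbitrary $N$-agent strategy by such a control. The imitation must preserve both a controlled volatility and the process $Z$.

(ii) A few smooth moments carry little information about a large population, and this is why additive problems have algebraic rates. A slow example must let a short public message serve exponentially many agents in different ways.

Our results are as follows.

\medskip
\noindent\textbf{Slow convergence} (Theorem \ref{slow}). For every $r$ and every sufficiently large $\alpha$ there is a system with $n=5$, $d=1$, $T=2l$ and $C_b^r$ coefficients, interacting through one mean, such that $V=V^\circ$ and, for large $N$,
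\[
c(\log N)^{-\alpha}\le V-V_N\le C(\log N)^{-\alpha}.
\]
Accuracy $\eps$ thus requires $\exp(c\eps^{-1/\alpha})$ agents. There is also a $C_b^\infty$ system with $V_N\to V$ and $V-V_N\ge\exp(-5(\log\log N)^2)$ for large $N$.

\medskip
\noindent\textbf{Upper bounds} (Theorem \ref{rates}). For all Lipschitz data,
\[
|V_N-V^\circ|\le C\sqrt{\frac{\log\log N}{\log N}}.
\]
The right side can be replaced by $CN^{-c}$ if there is no delay, and also if the cost is additive.

\medskip
We add two comments.

a) The worst-case error lies between two negative powers of $\log N$, but we do not find the best exponent. The example has degenerate noise and time-dependent coefficients. We do not know whether slow convergence occurs for uniformly elliptic or scalar systems.

b) The protocol in the example is a form of the polynomial method of Lund, Fortnow, Karloff and Nisan \cite{LFKN}. Raz \cite{Raz} observed that one random value of a polynomial, together with a short interaction, gives access to any entry of an exponentially long table. Our use of it is to fit a table to the realized population, with the recursive cost forcing the planner to make the challenges random. The upper bounds use Knight's theorem \cite[Chapter V]{RY}, in the spirit of the time changes for continuous bandits \cite{Man}, and the entropy argument behind conditional limit theorems \cite{Cs}.

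Section 2 collects some standard facts, and Section 3 places the three control problems in one framework. The upper bounds are proved in Section 4 and the example is constructed in Section 5. Section 6 returns to the investment model. The Appendix proves the basic stability estimate.

\section{Preliminaries}

\subsection{Probability measures}

We write $\cL(\xi|\cG)$ for a conditional law, $\cW_2$ for the Wasserstein distance, and $\|\mu\|_2=\cW_2(\mu,\delta_0)$. Total variation is $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. The class $C_b^r$ consists of the functions that are bounded and continuous together with their derivatives up to order $r$. The function $\cW_2^2$ is convex in each argument, and
\begin{equation}\label{w2}
\cW_2^2(\cL(\xi|\cG),\cL(\xi'|\cG))\le E[|\xi-\xi'|^2|\cG].
\end{equation}
By \cite[Theorem 1]{FG}, the empirical measure $\mu^N$ of $N$ independent samples from a law $\mu$ on $\R^j$ satisfies
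\begin{equation}\label{fg}
E\cW_2^2(\mu^N,\mu)\le CN^{-c}\Big(\int|x|^8\mu(dx)\Big)^{1/4},
\end{equation}
with $C,c>0$ depending only on $j$.

\subsection{Entropy}

Let $\mathrm I(\cdot\,;\cdot|\cdot)$ denote conditional mutual information. We use its chain rule and Pinsker's inequality, see \cite{CT}. The chain rule implies the following. If $\beta^1,\dots,\beta^N$ are independent given a $\sigma$-field $\mathcal A$, and $S$ takes at most $M$ values, then
\begin{equation}\label{info}
\sum_i\mathrm I(S;\beta^i|\mathcal A)\le \mathrm I(S;(\beta^1,\dots,\beta^N)|\mathcal A)\le\log M.
\end{equation}

We also use F\"ollmer's form of Girsanov's theorem \cite{Fo}. Let $P'$ have a bounded density $\rho$ with respect to Wiener measure on $[0,T]$. Then there is a progressive process $\theta$ such that $W'=W-\int\theta dt$ is a $P'$-Brownian motion and
\begin{equation}\label{follmer}
\log\rho=\int_0^T\theta\cdot dW'+\frac12\int_0^T|\theta|^2dt\quad P'\text{-a.s.},\qquad E'\int_0^T|\theta|^2dt=2E'\log\rho.
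\end{equation}

\section{Formulation}

The following assumption is in force throughout.

\medskip
\underline{(H)} $U$ is a nonempty compact subset of a Euclidean space. The path $x_0$ and the functions $b,\sigma,f,\Phi$ are Lipschitz in all their variables, with $\cW_2$ as the distance between measures.

\medskip
Positive constants $C,c$ depend only on these data and may change from line to line.

\begin{definition}
A basis consists of a probability space, a filtration $\mathbb H=(\cH_t)$ satisfying the usual conditions, a $d$-dimensional $\mathbb H$-Brownian motion $W$, and a $\sigma$-field $\cG$ such that $E[\xi|\cG]$ is $\cH_t$-measurable for every bounded $\cH_t$-measurable $\xi$ and every $t$. A control is a $U$-valued $\mathbb H$-progressive process.
\end{definition}

On a basis we solve (\ref{mf}) with two changes. The laws are replaced by
\[
\nu(t)=\cL(X(t)|\cG),\qquad \mu(t)=\cL((X(t),Y(t))|\cG).
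\]
The backward equation becomes $-dY=f\,dt-Z\cdot dW-dM$, where $M$ is a martingale orthogonal to $W$ with $M(0)=0$. The cost is $J(v)=EY(0)$. Our three values are the infima of $J$ on the following bases.

$\bullet$ For $V$, the filtration is generated by $W$, and $\cG$ is trivial.

$\bullet$ For $V^\circ$, the filtration is generated by $W$ and an independent scalar Brownian motion $B$, the \emph{public signal}, and $\cG=\sigma(B)$.

$\bullet$ For $V_N$, let $(\cF^N_t)$ be generated by $W^1,\dots,W^N$, and let $\iota$ be an independent uniform index in $\{1,\dots,N\}$. Take $\cH_t=\sigma(\iota)\vee\cF_t^N$, $W=W^\iota$ and $\cG=\cF^N_T$. Conditional laws are then empirical measures, and the solution is $(X^\iota,Y^\iota,Z^{\iota\iota})$ from (\ref{N}).

\begin{lemma}\label{stab}
For every basis and every control $v$ the system has a unique square integrable solution, and for $p\ge2$,
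\begin{equation}\label{mom}
E\Big[\sup_t|X(t)|^p+\sup_t|Y(t)|^p+\sup_t|M(t)|^p+\Big(\int_0^T|Z|^2dt\Big)^{p/2}\Big]\le C_p.
\end{equation}
Suppose that square integrable processes satisfy $X'=x_0$ on $[-l,0]$ and
\[
dX'=b'dt+\sigma'dW,\qquad -dY'=f'dt-Z'\cdot dW-dM',
\]
with $M'$ a martingale orthogonal to $W$. Define their defect $\mathcal R$ by
\[
\mathcal R^2=E\Big[\int_0^T(|b'-b|^2+|\sigma'-\sigma|^2)dt+\Big(\int_0^T|f'-f|dt\Big)^2+|Y'(T)-\Phi|^2\Big],
\]
where $b,\sigma,f,\Phi$ are evaluated along $(X',Y',Z',v)$ and its conditional laws. Then
\begin{equation}\label{defect}
|J(v)-EY'(0)|\le C\mathcal R.
\end{equation}
The constants do not depend on the basis or on $v$.
\end{lemma}

The proof is in the Appendix.

\begin{remark}
The signal cannot be omitted in general. Let $U=[-1,1]$, $X=(W,\int_0^\cdot v\,dt)$, $f=1-\cos y$ and $\Phi=\theta\sin x_1+1-\theta^2$, where $\theta=\sin(\frac{\pi}{2\eta}\int x_2\,\nu(dx))$. Without a signal $\theta$ is a constant. The cost $1-\theta^2+E\int_0^T(1-\cos Y)dt$ is a positive continuous function of $\theta\in[-1,1]$ that does not depend on $\eta$. With a signal, take $v=\one_{(T-\eta,T]}\,\mathrm{sgn}(B(T-\eta)-B(T-2\eta))$. Then $0\le Y(T-2\eta)\le4\eta$ and $J(v)\le4\eta e^T$. Hence $V^\circ<V$ for small $\eta$.
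\end{remark}

\section{Upper bounds for the error}

\begin{theorem}\label{rates}
Assume (H). There are $C,c>0$ such that the following hold for $N\ge3$.

$\mathrm{i)}$ $-C\sqrt{\log\log N/\log N}\le V_N-V^\circ\le CN^{-c}$.

$\mathrm{ii)}$ If $b,\sigma,f$ do not depend on the delayed state, then $|V_N-V^\circ|\le CN^{-c}$.

$\mathrm{iii)}$ If $f$ depends neither on $(y,z)$ nor on the law of $Y$, so that it depends on $\mu$ only through $\nu$, then $V^\circ=V$ and $|V_N-V|\le CN^{-c}$.
\end{theorem}

\subsection{From the public signal to $N$ agents}

\begin{lemma}\label{easy}
Let $v=v(W,B)$ be a control with public signal. Put $v^i=v(W^i,W^{N,1})$ for $i<N$, where $W^{N,1}$ is the first coordinate of $W^N$, and let $v^N$ be constant. Then $|J_N-J(v)|\le CN^{-c}$. In particular $V_N\le V^\circ+CN^{-c}$.
\end{lemma}

\begin{proof}
For $i<N$ let $(X'^i,Y'^i,Z'^i)$ be the solution for $v$ driven by $(W^i,W^{N,1})$. Put $(X'^N,Y'^N,Z'^N)=(x_0(0),0,0)$ on $[0,T]$. Given $W^{N,1}$, the first $N-1$ triples are independent and identically distributed. By (\ref{fg}) and (\ref{mom}), the empirical measure of all $N$ pairs $(X'^i(t),Y'^i(t))$ has mean square distance at most $CN^{-c}$ from $\mu(t)$. The event $\iota=N$ contributes at most $C/N$ to the squared defect. Apply (\ref{defect}) on the $N$-agent basis.
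\end{proof}

\subsection{A finite description of an arbitrary control}

Fix a basis, a control $v$, and a small $\eps$ with $1/\eps\in\mathbb N$. Let $A$ be an $\eps$-net of $U\times\{|z|\le1/\eps\}$ with $|A|\le\eps^{-C}$. Its elements $a=(v_a,z_a)$ are called actions. We use two time scales,
\[
H=T\eps^2,\qquad h=T\eps^p,
\]
where the integer $p$ depends only on the data and is so large that $|A|\sqrt h\le\eps^4$. Let $t_k=kh$ for $0\le k\le K=T/h$. The intervals $[mH,(m+1)H)$ are called blocks, and $t_\uk$ is the left endpoint of the block containing $t_k$. For $u\in\R^j$, let $[u]$ be a nearest point of $h^2\mathbb Z^j\cap[-h^{-3},h^{-3}]^j$. Then
\begin{equation}\label{round}
|[u]|\le2|u|,\qquad |u-[u]|^2\le Ch^4+h^6|u|^4.
\end{equation}

Let $\mathsf a(t)$ be an action nearest to $(v(t),Z(t))$ if $|Z(t)|\le1/\eps$, and put $\mathsf a(t)=*$ otherwise. For $a\in A$ define
\[
\Lambda^a(t)=\int_0^t\one_{\{\mathsf a=a\}}ds,\qquad W^a(t)=\int_0^t\one_{\{\mathsf a=a\}}dW.
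\]
For $t>0$ put
\[
\Xi(t)=(X(t),Y(t)),\qquad L(t)=Y(0)-J(v)+M(t)+\int_0^t\one_{\{\mathsf a=*\}}Z\cdot dW,
\]
and set $\Xi(0)=(x_0(0),J(v))$ and $L(0)=0$. After its initial jump, $L$ is a martingale orthogonal to every $W^a$.

We now freeze the coefficients on blocks. Let
\[
\zeta_k=(\zeta_k^x,\zeta_k^y)=[\Xi(t_\uk)],\qquad\mu_k=\cL(\zeta_k|\cG),\qquad\nu_k=\cL(\zeta_k^x|\cG).
\]
If $t_\uk<l$, put $\zeta'_k=x_0(t_\uk-l)$. Otherwise put $\zeta'_k=\zeta^x_{k'}$, where $t_{k'}$ is the largest multiple of $H$ not exceeding $t_\uk-l$. When there is no delay, all terms involving $\zeta'_k$ are omitted. Define
\[
\mathsf b_k^a=\begin{pmatrix}b(t_\uk,\zeta_k^x,\zeta_k',\nu_k,v_a)\\-f(t_\uk,\zeta_k^x,\zeta'_k,\zeta_k^y,z_a,\mu_k,v_a)\end{pmatrix},\qquad
\mathsf s_k^a=\begin{pmatrix}\sigma(t_\uk,\zeta_k^x,\zeta_k',\nu_k,v_a)\\ z_a^\intercal\end{pmatrix},
\]
and $\Theta_k=1+|\zeta_k|+|\zeta'_k|+\|\mu_k\|_2$. With $\mathbf e=(0,\dots,0,1)\in\R^{n+1}$, let $\bar\Xi(0)=\Xi(0)$ and
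\[
d\bar\Xi=\sum_a(\mathsf b_k^a\,d\Lambda^a+\mathsf s_k^a\,dW^a)+\mathbf e\,dL\quad\text{on }(t_k,t_{k+1}],
\]
where the initial jump of $L$ is included. Finally put
\[
\xi_k=[\bar\Xi(t_k)],\qquad\lambda_k^a=\Lambda^a(t_{k+1})-\Lambda^a(t_k),\qquad\ell_k=[L(t_{k+1})-L(t_k)].
\]

The \emph{private state} $D_k$ and the \emph{public state} $S_k$ are
\[
D_k=\begin{cases}(\xi_k,\zeta_0,\dots,\zeta_k)&\text{with delay},\\(\xi_k,\zeta_k)&\text{without delay},\end{cases}\qquad S_k=\cL(D_k|\cG).
\]
Both are $\cH_{t_k}$-measurable, and $D_0,S_0$ are deterministic. The quantities $\xi_k,\zeta_k,\zeta'_k,\mu_k,\Theta_k,\mathsf b^a_k,\mathsf s^a_k$ are functions of $(D_k,S_k)$. Since $\zeta$ is constant on blocks, $D_k$ takes at most $\mathfrak n$ values, where
\begin{equation}\label{count}
\log\mathfrak n\le C\eps^{-2}\log(1/\eps)\ \text{ with delay},\qquad\log\mathfrak n\le C\log(1/\eps)\ \text{ without delay}.
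\end{equation}

For each step and each action we also record the noise, on the clock of that action. Adjoin Brownian motions $\omega^a_k$ that are independent of each other and of the basis. Define $\beta_k=(\beta_k^a)_{a\in A}$ on $[0,h]$ by
\begin{equation}\label{beta}
\begin{aligned}
\beta_k^a(\Lambda^a(t)-\Lambda^a(t_k))&=W^a(t)-W^a(t_k),&& t_k\le t\le t_{k+1},\\
\beta^a_k(\lambda_k^a+s)&=\beta_k^a(\lambda_k^a)+\omega_k^a(s),&&0\le s\le h-\lambda_k^a.
\end{aligned}
\end{equation}
Define $r_k$ by
\begin{equation}\label{rec}
\xi_{k+1}-\xi_k=\sum_a\big(\mathsf b_k^a\lambda_k^a+\mathsf s_k^a\beta_k^a(\lambda_k^a)\big)+\mathbf e\ell_k+r_k,
\end{equation}
and write $S_{\le k}=(S_0,\dots,S_k)$.

\begin{lemma}\label{disc}
The process $\beta_k$ is a standard Brownian motion independent of $\cH_{t_k}$. Moreover,
\begin{gather}
E|r_k|^2+E\big|E[\ell_k|S_{\le k},D_k,\beta_k]\big|^2\le Ch^4,\label{e1}\\
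\max_kE\Theta_k^4+\sum_kE\ell_k^2\le C,\label{e2}\\
\begin{aligned}
\max_kE|\xi_\uk-\zeta_\uk|^2&+h\sum_kE|\xi_k-\zeta_k|^2+\sum_kE\Big[\Theta_k^2\Big(h-\sum_a\lambda_k^a\Big)\Big]\\
&+E|\zeta_K^y-\Phi(\zeta_K^x,\nu_K)|^2\le C\eps^2.
\end{aligned}\label{e3}
\end{gather}
\end{lemma}

\begin{proof}
For deterministic step functions $g^a$ let
\[
\mathcal E=\exp\sum_a\Big(\int_0^hg^a\cdot d\beta^a_k-\frac12\int_0^h|g^a|^2ds\Big).
\]
Integrating out the $\omega_k^a$ turns $\mathcal E$ into the value at $t_{k+1}$ of the stochastic exponential of
\[
\sum_a\int_{t_k}^\cdot g^a(\Lambda^a(t)-\Lambda^a(t_k))\cdot dW^a(t).
\]
This exponential is a square integrable martingale orthogonal to $L$. Hence $E[\mathcal E|\cH_{t_k}]=1$, which proves the first assertion. For $k\ge1$ we also get $E[\mathcal E\,(L(t_{k+1})-L(t_k))|\cH_{t_k}]=0$. The variables $\mathcal E$ are total in $L^2(\sigma(\beta_k))$, so
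\begin{equation}\label{orth}
E[L(t_{k+1})-L(t_k)|\cH_{t_k}\vee\sigma(\beta_k)]=0.
\end{equation}
For $k=0$ the left side equals $Y(0)-J(v)$, which is centered and independent of $\beta_0$.

By (\ref{mom}), $E|X(t)-X(s)|^2\le C|t-s|$ and $\sum_kE\int_{t_k}^{t_{k+1}}|\Xi(t)-\Xi(t_\uk)|^2dt\le CH$. So on $\{\mathsf a\ne*\}$ the $dt$ and $dW$ coefficients of $\Xi$ and $\bar\Xi$ differ by at most $C\eps$ in $L^2(dt\otimes dP)$. On $\{\mathsf a=*\}$ we have $1\le\eps^2|Z|^2$ and $|Z|\le\eps|Z|^2$. Thus, for any random variable $\Theta$ with $E\Theta^4\le C$,
\[
E\int_0^T\one_{\{\mathsf a=*\}}\Theta^2dt+E\Big(\int_0^T\one_{\{\mathsf a=*\}}|Z|dt\Big)^2\le C\eps^2.
\]
This bounds the third term in (\ref{e3}). Since the coefficients have linear growth, it also gives $\sup_tE|\bar\Xi(t)-\Xi(t)|^2\le C\eps^2$. The fourth moments of $\Xi,\bar\Xi,L$ are bounded, because $|z_{\mathsf a}|\le|Z|+1$. The remaining estimates follow from these bounds, (\ref{round}) and (\ref{orth}).
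\end{proof}

\subsection{Imitation by a control with public signal}

Let $\mathsf K_k$ be the conditional law of $S_{k+1}$ given $(S_{\le k},D_k,\beta_k)$, and let $\bar{\mathsf K}_k$ be its conditional law given $S_{\le k}$. The number
\[
\Delta=\sum_{k<K}E\|\mathsf K_k-\bar{\mathsf K}_k\|_{TV}
\]
measures how well one agent can predict the public state from private information.

\begin{proposition}\label{imit}
There are $C,C_0$, depending only on the data, such that $\Delta\le h^{C_0}$ implies $V^\circ\le J(v)+C\eps$. If $\cG$ is trivial, then $V\le J(v)$.
\end{proposition}

\begin{proof}
The imitating agent keeps a stock of Brownian increments for each action. He simulates one step of the given control from the stock, and then plays each action long enough to replace what was used.

\textbf{Step 1.} \emph{A chain with the correct one-step laws.} Put $O_k=((\lambda_k^a)_a,\ell_k,D_{k+1})$, and let $\mathsf O_k$ be its conditional law given $(S_{\le k+1},D_k,\beta_k)$. Choose a version under which always $\lambda_k^a\ge0$, $\sum_a\lambda_k^a\le h$, and $\ell_k,D_{k+1}$ lie in their finite ranges.

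We define a chain, with law $P'$, using the same letters for its variables. Start from $D_0,S_0$ and a Brownian motion $\beta_0$. At step $k$, draw $S_{k+1}$ from $\mathsf K_k$ and then $O_k$ from $\mathsf O_k$. Obtain $\beta_{k+1}^a$ by deleting the increments of $\beta_k^a$ on $[0,\lambda_k^a]$ and appending a fresh Brownian piece of length $\lambda_k^a$. If $G_k^a$ is the total increment of this piece, then
\begin{equation}\label{tel}
\beta_k^a(\lambda_k^a)-G_k^a=\beta_k^a(h)-\beta_{k+1}^a(h).
\end{equation}

We claim that $(S_{\le k+1},D_k,\beta_k,O_k)$ has the same law under $P'$ as on the given basis. This is clear for $k=0$. Suppose it holds for $k$. By (\ref{beta}), given $(S_{\le k+1},O_k)$, the undeleted parts of the $\beta_k^a$ are independent Brownian pieces. Hence $\beta_{k+1}$ is a Brownian motion independent of $(S_{\le k+1},D_{k+1})$. The same is true on the basis by Lemma \ref{disc}, and the claim for $k+1$ follows.

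Consequently (\ref{rec}) and (\ref{e1})--(\ref{e3}) hold under $P'$. The almost sure relations between consecutive states are also preserved. In particular $\mathsf s_k^a$ is constant on blocks, and $\zeta_k'=\zeta^x_{k'}$ when $t_\uk\ge l$. Define
\[
\hat\xi_k=\Xi(0)+\sum_{j<k}\Big(\sum_a(\mathsf b_j^a\lambda_j^a+\mathsf s_j^aG_j^a)+\mathbf e\ell_j\Big).
\]
Subtract this from the sum of (\ref{rec}). By (\ref{tel}) the noise terms telescope on each block. Each block and each action leave a term with $L^2$ norm at most $C\eps^{-1}\sqrt h$. Therefore $\|\hat\xi_k-\xi_k\|_{L^2}\le Ch+C|A|\eps^{-3}\sqrt h\le C\eps$, and
\begin{equation}\label{e4}
\max_kE|\hat\xi_k-\xi_k|^2+\max_{t_\uk\ge l}E|\zeta'_k-\zeta^x_{k'}|^2\le C\eps^2.
\end{equation}

\textbf{Step 2.} \emph{An autonomous public state.} Let $Q$ be the law of the same chain with $\bar{\mathsf K}_k$ in place of $\mathsf K_k$. Coupling the two chains step by step gives $\|P'-Q\|_{TV}\le\Delta$. For a nonnegative functional $F$ of the chain,
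\[
E_QF\le E_{P'}F+\|F\|_{L^2(Q)}\sqrt\Delta.
\]
The functionals in (\ref{e2}), (\ref{e3}) and (\ref{e4}) have $L^2(Q)$ norm at most $h^{-C}$, since the rounded variables are bounded by $Ch^{-3}$ and the $G_k^a$ are conditionally Gaussian. For large $C_0$ these three estimates therefore hold under $Q$.

We need two more estimates. Let $\bar c_k$ be the $Q$-conditional mean of $\ell_k$ given everything drawn before $S_{k+1}$. It is a function of $(S_{\le k},D_k,\beta_k)$, and it differs from the conditional mean in (\ref{e1}) by at most $2h^{-3}\|\mathsf K_k-\bar{\mathsf K}_k\|_{TV}$. Next, $S_{\le k}$ has the same law under $Q$ and $P'$, and $\cL_{P'}(D_k|S_{\le k})=S_k$. Hence $E_Q\|\cL_Q(D_k|S_{\le k})-S_k\|_{TV}\le\Delta$. After increasing $C_0$ we obtain
\begin{equation}\label{e5}
E_Q\bar c_k^2\le Ch^4,\qquad E_Q\cW_2^2(\cL_Q(\zeta_k|S_{\le k}),\mu_k)\le C\eps^2.
\end{equation}

\textbf{Step 3.} \emph{Realization in continuous time.} We realize $Q$ on the basis generated by $(W,B)$. The increments of $B$ and $W$ on the window $[t_k,t_k+h^2]$ provide two independent uniform variables. Use the first to draw $S_{k+1}$ from $\bar{\mathsf K}_k$. Use the second to draw $O_k$, and for $k=0$ to draw $\beta_0$ beforehand.

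After the window, place consecutive intervals $I_k^a\subset(t_k+h^2,t_{k+1}]$ of lengths $(1-h)\lambda_k^a$. The path of $W$ on $I_k^a$, after Brownian rescaling, is the fresh piece for action $a$. Put $v'=v_a$ on $I_k^a$. Call all other times idle, and let $v'$ equal a fixed point of $U$ there. This is a progressive control. The sequence $S$ is a function of $B$, and $D_k$ is a function of $(S_{\le k},W)$. Hence $\cL(\zeta_k|B)=\cL_Q(\zeta_k|S_{\le k})$.

Let $L'$ be the martingale with terminal value $\sum_k(\ell_k-E[\ell_k|\cH_{t_k}])$. It moves only in the windows, and $EL'(T)^2\le C$. Define $\Xi'=(X',Y')$ by $\Xi'(0)=\Xi(0)$ and
\[
d\Xi'=\sum_{k,a}\one_{I_k^a}(\mathsf b_k^a\,dt+\mathsf s_k^a\,dW)+\mathbf e\,dL',
\]
with $X'=x_0$ on $[-l,0]$. The $dW$ coefficient $Z'$ of $Y'$ equals $z_a$ on $I_k^a$ and vanishes at idle times outside the windows. The windows have total length $Th$, so
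\begin{equation}\label{win}
E\Big(\int_{\rm idle}|Z'|dt\Big)^2\le Th\,EL'(T)^2\le Ch.
\end{equation}

\textbf{Step 4.} \emph{The defect.} The variables $\Xi'(t_k)$ and $\hat\xi_k$ differ only through the factors $1-h$ and $\sqrt{1-h}$ and the centering of the $\ell_j$. By (\ref{e2}) and (\ref{e5}), their distance in $L^2$ is at most $Ch/\eps$. For $t\in[t_k,t_{k+1}]$,
\[
E|\Xi'(t)-\Xi'(t_k)|^2\le Ch\eps^{-2}+CE\ell_k^2,
\]
and $E|X'(t)-X'(s)|^2\le C|t-s|$ for all $s,t$. On $[t_k,t_{k+1})$ put
\[
\mathfrak d(t)=|\Xi'(t)-\zeta_k|+|X'(t-l)-\zeta'_k|+\cW_2(\cL(\Xi'(t)|B),\mu_k).
\]
The preceding bounds, (\ref{e2}), (\ref{e3}), (\ref{e4}) and (\ref{e5}) give
\[
E\int_0^T\mathfrak d^2dt+E|Y'(T)-\Phi(X'(T),\cL(X'(T)|B))|^2\le C\eps^2.
\]
On $I_k^a$ the errors in $b,\sigma,f$ are at most $C(H+\mathfrak d)$. At idle times they are at most $C(\Theta_k+\mathfrak d)$, with an additional $C|Z'|$ for $f$. The idle part of step $k$ has length at most $h^2+h-\sum_a\lambda_k^a$. By (\ref{e2}), (\ref{e3}) and (\ref{win}), the defect is at most $C\eps$. Since $Y'(0)=J(v)$, Lemma \ref{stab} gives $J(v')\le J(v)+C\eps$.

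If $\cG$ is trivial, the $S_k$ are deterministic. Then $\Delta=0$ for every $\eps$, and $v'$ does not use $B$. Letting $\eps\to0$ gives $V\le J(v)$.
\end{proof}

\subsection{Proof of Theorem \ref{rates}}

\textbf{Parts i) and ii).} Take any control on the $N$-agent basis. Apply (\ref{beta}) to each agent, with independent auxiliary noises, so that $\beta_k=\beta_k^\iota$. The exponential calculation in Lemma \ref{disc}, made for all agents together, shows that $\beta_k^1,\dots,\beta_k^N$ are independent given $\cF^N_{t_k}$. The state $S_{k+1}$ is an empirical measure and takes at most $(N+1)^{\mathfrak n}$ values.

Since $\cL(D_k|\cG)=S_k$, we have $\mathrm I(S_{k+1};D_k|S_{\le k})=0$. Since $\beta_k$ is independent of $\cH_{t_k}$, the chain rule and (\ref{info}) give
\[
\begin{aligned}
\mathrm I(S_{k+1};(D_k,\beta_k)|S_{\le k})&=\mathrm I(S_{k+1};\beta_k|S_{\le k},D_k)\le\mathrm I(S_{k+1};\beta_k|\cH_{t_k})\\
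&=\frac1N\sum_i\mathrm I(S_{k+1};\beta^i_k|\cF^N_{t_k})\le\frac{\mathfrak n\log(N+1)}N.
\end{aligned}
\]
By Pinsker's inequality, $\Delta\le Ch^{-1}\sqrt{\mathfrak n\log(N+1)/N}$.

With delay, take $\eps$ comparable to a sufficiently large multiple of $\sqrt{\log\log N/\log N}$. Without delay, take $\eps$ comparable to $N^{-c}$ with $c$ sufficiently small. In both cases (\ref{count}) gives $\mathfrak n\le\sqrt N$ and $\Delta\le h^{C_0}$ for large $N$. Proposition \ref{imit} yields $V^\circ\le V_N+C\eps$. Lemma \ref{easy} gives the other inequality. The values are uniformly bounded, so small $N$ are covered by increasing $C$.

\textbf{Part iii).} Now let $S$ be the list of the empirical measures of $[X^1(t_k)],\dots,[X^N(t_k)]$ for $k\le K$. It takes at most $\mathfrak m$ values, where $\log\mathfrak m\le h^{-C}\log(N+1)$, even with delay. Each $\nu^N(t)$ has mean square distance at most $Ch$ from an entry of $S$. By convexity of $\cW_2^2$,
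\begin{equation}\label{cond}
E\cW_2^2(\nu^N(t),E[\nu^N(t)|S])\le Ch.
\end{equation}
For $p_s=P(S=s)>0$, let $P^s=P(\cdot|S=s)$. Let $\theta^s=(\theta^{s,i})_i$ be its drift from (\ref{follmer}), and put $\mathcal Q_s=\sum_i\int_0^T|\theta^{s,i}|^2dt$. By (\ref{follmer}),
\[
E^s\mathcal Q_s^2\le8\log^2(1/p_s)+16\log(1/p_s).
\]
Since $P(\log(1/p_S)>\log\mathfrak m+u)\le e^{-u}$, we get $\|\mathcal Q_S\|_{L^2}\le C(1+\log\mathfrak m)$.

Under $P^s$, consider the basis with the same filtration, completed, with Brownian motion $W^\iota-\int\theta^{s,\iota}dt$, and with trivial $\cG$. Take $X'=X^\iota$, whose law at time $t$ is $E^s\nu^N(t)$. Let $Y'(t)$ be the $P^s$-conditional expectation of the running and terminal costs that agent $\iota$ incurs in (\ref{N}) after time $t$. As the cost is additive, the defect $\mathcal R_s$ comes only from (\ref{cond}) and the extra drift $\sigma^\iota\theta^{s,\iota}$, where $\sigma^i$ is the volatility of agent $i$. By (\ref{mom}) with $p=4$,
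\[
\sum_sp_s\mathcal R_s^2\le Ch+\frac CNE\Big[\mathcal Q_S\max_i\sup_t|\sigma^i(t)|^2\Big]\le Ch+CN^{-1/2}(1+\log\mathfrak m).
\]
Proposition \ref{imit} and Lemma \ref{stab} give $V\le E^sY'(0)+C\mathcal R_s$. Average over $s$, and take $h$ comparable to a small negative power of $N$. This gives $V\le V_N+CN^{-c}$. Together with Lemma \ref{easy} and $V^\circ\le V$, it proves iii). $\Box$

\section{Logarithmically slow convergence}

In this section $n=5$, $d=1$, $l=1$, $T=2$, $U=[-1,1]$, $x_0=0$ and $\Phi=0$. The coefficients have the form
\begin{equation}\label{form}
b=b_0(t)v,\qquad\sigma=\sigma_0(t),\qquad f=F(t,x,x',m)+G(t,x)(1-\cos y),
\end{equation}
where $x'$ is the delayed state, $m$ is the population mean of the fifth coordinate, and $G\ge0$.

\begin{theorem}\label{slow}
$\mathrm{i)}$ For every integer $r\ge1$ and every sufficiently large $\alpha$, there are $b_0,\sigma_0,F,G\in C_b^r$ such that $V=V^\circ=0$ and, for large $N$,
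\[
-C(\log N)^{-\alpha}\le V_N\le-c(\log N)^{-\alpha}.
\]
$\mathrm{ii)}$ There are $b_0,\sigma_0,F,G\in C_b^\infty$ such that $V=V^\circ=0$, $V_N\to0$, and, for large $N$,
\[
V_N\le-\exp(-5(\log\log N)^2).
\]
\end{theorem}

We first describe the mechanism. During $[0,1]$ the noise gives each agent a label in $\{0,1\}$ and a key in $\{0,1\}^k$. During $[1,2]$ the delay presents the key to the generator, one digit at a time. Some agents, the \emph{provers}, gain by proving that a function chosen by the planner sends their key to their label. If $k$ is a large multiple of $\log N$, most keys are distinct and most provers can succeed. If $N$ is much larger than $2^k$, each common key occurs about equally often with both labels. Then only about half of the provers can succeed, provided that the challenges in the proof are unpredictable. Other agents, the \emph{auditors}, have recursive costs that penalize predictable challenges.

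The notation of this section is independent of that of Section 4.

\subsection{The system}

A \emph{scale} is a power of two $k\ge k_0$, where $k_0\ge2$ will be large. For each scale choose a prime $q=q_k\in(100k,200k)$ and small numbers $\eta=\eta_k$, $\delta=\delta_k$, specified in (\ref{choice}).

Cut the window $[2-\frac1k,2-\frac1{2k}]$ into $k+3$ equal rounds. Cut each round into three equal slots, called in this order \emph{announce}, \emph{write} and \emph{check}. Let $\varrho_{k,j}^{\rm a},\varrho^{\rm w}_{k,j},\varrho^{\rm c}_{k,j}$ be rescalings of one smooth probability density, supported in the interiors of the second halves of the three slots of round $j$.

Write $X=(\tau,\kappa,R^0,R^1,R^*)$. Fix $\varsigma\in C_c^\infty(0,\frac14)$ with $\int\varsigma^2dt=1$. The forward equation is
\begin{equation}\label{fw}
\begin{aligned}
d\tau&=\varsigma(t)dW,&
d\kappa&=\sum_{k,j}\eta_k\frac{\varrho^{\rm w}_{k,j}(t+1)}{\|\varrho^{\rm w}_{k,j}\|_{L^2}}dW,\\
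dR^*&=\sum_{k,j}q_k^2\eta_k\varrho^{\rm a}_{k,j}(t)v\,dt,\qquad&
dR^p&=\sum_k\sum_{j\equiv p\ (2)}q_k^2\eta_k\varrho^{\rm w}_{k,j}(t)v\,dt\quad(p=0,1).
\end{aligned}
\end{equation}
Superscripts of $R$ are read modulo $2$. After time $\frac14$, $\tau$ is constant, standard normal and independent of $\kappa$. In an announce or write slot, the control can move the corresponding register by any amount up to $q^2\eta$. In a check slot, $X(t)$ and $\kappa(t-1)$ are constant.

Fix a scale, and let $t_j$ be the beginning of the $j$th check slot. Let $\langle u\rangle$ be the integer nearest to $u$, with a fixed rule for ties. Define
\[
a_j=\langle R^j(t_j)/\eta\rangle,\qquad s_{j-1}=\langle m(t_j)/\eta\rangle,\qquad x_j=\langle\kappa(t_j-1)/\eta\rangle\bmod2.
\]
For $j\ge2$ the other register still holds $a_{j-1}$ at time $t_j$. The agent's \emph{key} is $(x_1,\dots,x_k)$ and his \emph{label} is $\mathsf c=\one_{\{\tau>0\}}$.

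Call an integer \emph{valid} if it belongs to $\{1,\dots,q^2\}$. Fix a bijection between the valid integers and the affine maps of the field $\mathbb F_q$ into itself, and write $a(\cdot)$ for the map attached to $a$. The tests are:

\medskip
\noindent(T$_1$) If $s_0$ is valid, then $a_1$ is valid and $a_1(x_1)=\mathsf c$.

\noindent(T$_j$), $2\le j\le k$. If $a_{j-1}$ is valid, then $a_j,s_{j-1}$ are valid and $a_j(x_j)=a_{j-1}(s_{j-1}\bmod q)$.

\noindent(T$_{k+1}$) If $a_k$ is valid, then $s_k=a_k$.

\medskip
We turn them into smooth penalties. Fix an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$, and put $\phi(u)=\psi(2u)$. For $x\in\{0,1\}$ choose a smooth $2$-periodic function $\chi_x$ with values in $[0,1]$. We require that it equal $1$ within distance $\frac12$ of $x+2\mathbb Z$, vanish beyond distance $\frac12+\frac1q$, and satisfy $\|\chi_x\|_{C^r}\le C_rq^r$ for all $r$. Set
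\[
P_{j,\mathsf c}=\sum\psi\Big(\frac{R^{j-1}}\eta-a'\Big)\psi\Big(\frac{R^j}\eta-a\Big)\psi\Big(\frac m\eta-s\Big)\chi_x\Big(\frac{\kappa(t-1)}\eta\Big).
\]
The sum runs over all $(a',a,s,x)\in\mathbb Z^3\times\{0,1\}$ that violate (T$_j$), for the label $\mathsf c$, when substituted for $(a_{j-1},a_j,s_{j-1},x_j)$. At most $16$ terms are nonzero at any point. We have $P_{j,\mathsf c}\ge0$, and $P_{j,\mathsf c}\ge1$ in the $j$th check slot if the test fails. The provers' part of the generator is
\begin{equation}\label{fp}
f_k^{\rm p}=\delta^4\sum_{\mathsf c=0}^1\phi(\tau-(2\mathsf c-1))\Big(-\frac14\varrho^{\rm c}_{k,1}(t)\phi\Big(\frac m\eta-1\Big)+\sum_{j=1}^{k+1}\varrho^{\rm c}_{k,j}(t)P_{j,\mathsf c}\Big).
\end{equation}
Only the term with the agent's own label can be nonzero. Its weight is $w=\phi(|\tau|-1)$.

For $e\in\mathbb F_q$ put
\[
g_e(u)=\sum_{s=1}^{q^2}\Big(\one_{\{s\equiv e\ (q)\}}-\frac1q\Big)\psi(u-s).
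\]
At most two consecutive terms are nonzero. Hence $|g_e|\le1$, $g_e(0)=0$, and
\begin{equation}\label{ge}
\one\{\langle u\rangle\text{ is valid and }\langle u\rangle\equiv e\ (q)\}\le g_e(u)+2/q.
\end{equation}
For $1\le j<k$ and $e\in\mathbb F_q$, let $\omega_{k,j,e}$ be rescaled translates of $\psi$ with disjoint supports in $(2+\frac1{2k},2+\frac1k)$, each equal to $1$ on an interval of length $1/(4k^2q)$. Then $P(\omega_{k,j,e}(\tau)=1)\ge c_0k^{-3}$ for an absolute constant $c_0>0$. With $\gamma(y)=1-\cos y$, the auditors' part is
\begin{equation}\label{fa}
f_k^{\rm a}=\delta\sum_{j,e}\Big(\varrho^{\rm c}_{k,j+1}(t)\big(\omega_{k,j,e}(\tau)-\omega_{k,j,e}(-\tau)\big)g_e\Big(\frac m\eta\Big)+\varrho^{\rm c}_{k,j}(t)\,\omega_{k,j,e}(\tau)\gamma(y)\Big).
\end{equation}
Finally $f=\sum_k(f_k^{\rm p}+f_k^{\rm a})$. This has the form (\ref{form}). If $\omega_{k,j,e}(\tau)>0$, then only the two terms of (\ref{fa}) with these indices can be nonzero.

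It remains to choose the amplitudes. The slots have length comparable to $k^{-2}$. So scale $k$ contributes at most $C_rk^{2r+4}\eta_k$ to the $C^r$ norms of $b_0,\sigma_0$, and at most $C_r\delta_k(k/\eta_k)^{C_r}$ to those of $F,G$. We take
\begin{equation}\label{choice}
\begin{aligned}
\eta_k&=k^{-2r-5},&\delta_k&=k^{-\alpha/4}&&\text{for i)},\\
\eta_k&=e^{-(\log k)^{3/2}},\quad&\delta_k&=e^{-(\log k)^2}\quad&&\text{for ii)}.
\end{aligned}
\end{equation}
In case i) the series converge in $C_b^r$ once $\alpha$ is large. In case ii) they converge in every $C_b^r$. In particular (H) holds. Taking $\alpha>16$ and then $k_0$ large, we also have
\begin{equation}\label{small}
\delta_k\le\frac13,\qquad 3q_k\delta_k\le c_0k^{-3},\qquad\sum_kk^2\delta_k<\infty.
\end{equation}

From now on we work with the $N$-agent system and write $\cF_t=\cF_t^N$. The mean $m$ and the symbols $s_j$ are common to all agents. Other quantities carry a superscript $i$. Since $\Phi=0$,
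\[
J_N=\sum_k(J_k^{\rm p}+J_k^{\rm a}),\qquad J_k^{\rm p}=\frac1N\sum_iE\int_0^2f_k^{{\rm p},i}dt,\qquad J_k^{\rm a}=\frac1N\sum_iE\int_0^2f_k^{{\rm a},i}dt.
\]

\subsection{What a finite population can gain}

\begin{lemma}\label{complete}
If the scale $k$ satisfies $k\ge10\log(16N)$, then $V_N\le-c\,\delta_k^4$.
\end{lemma}

\begin{proof}
Given the path of $\kappa$ before the $j$th write slot shifted back by $1$, the variable $\kappa(t_j-1)/\eta$ is normal with variance $1$. By unimodality, a normal density of variance $1$, periodized with period $p$, is at most $1/p+0.4$. So each value of $x_j$ has conditional probability at most $0.9$. The probability that a given agent shares his key with another agent is at most $N(0.9)^k\le\frac1{16}$.

Call the $j$th digit ambiguous if $\kappa(t_j-1)/\eta$ is within $1/q$ of a half-integer. This has probability at most $3/q$. For a digit that is not ambiguous, $\chi_x(\kappa(t_j-1)/\eta)=\one_{\{x=x_j\}}$.

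At time $1$ the planner knows all keys and labels. Define $\mathsf p$ on $\{0,1\}^k$ to be the label of the first agent having the given key, and $0$ if there is none. Extend it to $\mathbb F_q^k$ by
\[
\mathsf p(u)=\sum_{x\in\{0,1\}^k}\mathsf p(x)\prod_{j=1}^k\big(x_ju_j+(1-x_j)(1-u_j)\big).
\]
This polynomial is affine in each variable.

The planner keeps all registers at $0$ outside the window of scale $k$. Inside it, he sets them to exact multiples of $\eta$, using the same value of $R^*$ for all agents, as follows.

$\bullet$ He announces $s_0=1$.

$\bullet$ For $1\le j<k$, he announces a uniform $s_j\in\{1,\dots,q\}$. It is drawn from the increment of $W^1$ on the first half of the announce slot of round $j+1$.

$\bullet$ In round $j\le k$, agent $i$ writes the affine map
\[
a_j^i(u)=\mathsf p(s_1,\dots,s_{j-1},u,x^i_{j+1},\dots,x_k^i).
\]

$\bullet$ The map $a_k^i$ is the same for all $i$, and he announces it as $s_k$.

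$\bullet$ In the last two rounds he resets all registers to $0$.

These controls are admissible. Every agent passes (T$_2$),\dots,(T$_{k+1}$), and every agent whose key is not shared passes (T$_1$). Thus the sum of an agent's penalties $P_{j,\mathsf c}$ is at most the number of his ambiguous digits, plus $1$ if his key is shared. The weight $w^i$ is independent of all keys, so
\[
J_k^{\rm p}\le\delta^4E[w]\Big(-\frac14+\frac{3k}q+\frac1{16}\Big)\le-\frac18\delta^4E[w].
\]

For $1\le j<k$, the variable $g_e(s_j)$ has conditional mean zero at every time up to the end of the $j$th check slot. Hence the first terms in (\ref{fa}) have expectation zero. An auditor with indices $(k,j,e)$ has $Y^i=0$ at the end of that slot. Since $\gamma(0)=0$, uniqueness gives $Y^i=0$ throughout the slot. Thus $J_k^{\rm a}=0$.

At every other scale the registers are $0$. No symbol is valid, so the penalties, the reward and the $g_e$ all vanish. These scales contribute nothing.
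\end{proof}

\subsection{What no strategy can gain}

\begin{lemma}\label{sound}
For every $N$-agent control and every scale $k$,
\[
J_k^{\rm p}+J_k^{\rm a}\ge-\delta_k^4\min\big(1,\sqrt{2^k/N}\big)-2kq_k\delta_kN^{-1/2}.
\]
\end{lemma}

\begin{proof}
We measure the predictability of the challenges by
\[
\pi_{j,e}=E[g_e(m(t_{j+1})/\eta)|\cF_{t_j}],\qquad\Pi=\sum_{j=1}^{k-1}\sum_{e\in\mathbb F_q}\pi_{j,e}^2.
\]

\textbf{Step 1.} \emph{The auditors.} Fix $(j,e)$ and write $\omega=\omega_{k,j,e}$. The variables $\omega(\tau^i)-\omega(-\tau^i)$ are independent, centered and bounded by $1$. The factor $g_e$ is common to all agents and bounded by $1$. So the first term in (\ref{fa}) contributes at least $-\delta N^{-1/2}$.

The second term is nonnegative. On the event $\omega(\tau^i)=1$, for $t$ in the $j$th check slot,
\[
Y^i(t)=\delta E\Big[g_e(m(t_{j+1})/\eta)+\int_t^2\varrho^{\rm c}_{k,j}(s)\gamma(Y^i(s))ds\Big|\cF_t\Big].
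\]
In particular $|Y^i(t)|\le3\delta\le1$. Put $\Gamma^i=E[\int\varrho^{\rm c}_{k,j}\gamma(Y^i)dt|\cF_{t_j}]$. On the same event,
\[
\big|E[Y^i(t)|\cF_{t_j}]-\delta\pi_{j,e}\big|\le\delta\Gamma^i.
\]
On $[-1,1]$ the function $\gamma$ is convex, $1$-Lipschitz and at least $y^2/3$. Jensen's inequality gives $\Gamma^i\ge\gamma(\delta\pi_{j,e})-\delta\Gamma^i$, and hence $\Gamma^i\ge\delta^2\pi_{j,e}^2/6$.

The fraction of agents with $\omega(\tau^i)=1$ has mean at least $c_0k^{-3}$ and standard deviation at most $N^{-1/2}$. Since $\pi_{j,e}^2\le1$, summing over $(j,e)$ gives
\begin{equation}\label{aud}
J_k^{\rm a}\ge\frac{c_0}6k^{-3}\delta^3E\Pi-2kq\delta N^{-1/2}.
\end{equation}

\textbf{Step 2.} \emph{Two provers with the same key.} Let $\Omega_0\in\cF_{t_1}$ be the event that $s_0$ is valid. Say that an agent wins if he passes all $k+1$ tests. Keys, labels and weights are $\cF_{t_1}$-measurable.

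Suppose that, on $\Omega_0$, agents $i$ and $i'$ have the same key and different labels, and that both win. Then their symbols $a_1,\dots,a_k$ and $s_0,\dots,s_k$ are all valid. By (T$_1$) we have $a_1^i\ne a_1^{i'}$, and by (T$_{k+1}$) we have $a_k^i=a_k^{i'}$. So for some $j<k$,
\[
a_j^i\ne a_j^{i'},\qquad a_{j+1}^i=a_{j+1}^{i'}.
\]
By (T$_{j+1}$), the maps $a_j^i$ and $a_j^{i'}$ agree at $s_j\bmod q$. Two distinct affine maps agree at no more than one point, and here that point is $\cF_{t_j}$-measurable. By (\ref{ge}), the conditional probability given $\cF_{t_j}$ that $s_j$ is valid and hits it is at most
\[
\frac2q+\max_e|\pi_{j,e}|\le\frac3q+q\sum_e\pi_{j,e}^2.
\]
Let $p^i=P(i\text{ wins}|\cF_{t_1})$. It follows that on $\Omega_0$, for any two agents with the same key and different labels,
\begin{equation}\label{pair}
p^i+p^{i'}\le1+\vartheta,\qquad\vartheta=\frac{3k}q+qE[\Pi|\cF_{t_1}].
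\end{equation}

\textbf{Step 3.} \emph{All provers.} For a key $x$ and a label $\mathsf c$, let $n_{x,\mathsf c}$ be $N^{-1}$ times the total weight $w^i$ of the agents with this key and label. Let $p_{x,\mathsf c}$ be the largest $p^i$ among them, and $0$ if there are none. By (\ref{pair}), on $\Omega_0$,
\[
n_{x,0}p_{x,0}+n_{x,1}p_{x,1}\le\frac{1+\vartheta}2(n_{x,0}+n_{x,1})+\frac12|n_{x,1}-n_{x,0}|.
\]
The variable $\tau$ is symmetric and independent of the key. Hence $n_{x,1}-n_{x,0}$ is an average of independent centered variables, each with variance at most $P(\text{key}=x)$. The imbalance $\mathcal I=\sum_x|n_{x,1}-n_{x,0}|$ is at most $1$, and
\[
E\mathcal I\le\sum_x\sqrt{P(\text{key}=x)/N}\le\sqrt{2^k/N}.
\]

Outside $\Omega_0$ the reward in (\ref{fp}) vanishes, so $f_k^{{\rm p},i}\ge0$. On $\Omega_0$ we have $\int f_k^{{\rm p},i}dt\ge\delta^4w^i(\frac34-\one_{\{i\text{ wins}\}})$. With $\bar w=N^{-1}\sum_iw^i\le1$, we conclude that
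\[
J_k^{\rm p}\ge\delta^4E\Big[\one_{\Omega_0}\Big(\bar w\Big(\frac14-\frac\vartheta2\Big)-\frac{\mathcal I}2\Big)\Big]\ge-\frac q2\delta^4E\Pi-\delta^4\min\big(1,\sqrt{2^k/N}\big),
\]
where we used $3k/(2q)<\frac14$. By (\ref{small}), the term with $E\Pi$ is absorbed by the one in (\ref{aud}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
For large $N$ there is a scale between $10\log(16N)$ and $20\log(16N)$. Lemma \ref{complete} and (\ref{choice}) give the stated upper bounds on $V_N$.

Next sum Lemma \ref{sound} over the scales, and split the sum at $k=\frac12\log_2N$. By (\ref{small}),
\[
V_N\ge-CN^{-1/4}-\sum_{k>\frac12\log_2N}\delta_k^4.
\]
The scales are powers of two, so in case i) the last sum is at most $C(\log N)^{-\alpha}$. In both cases $V_N\to0$.

The mean-field control $v=0$ keeps all registers at $0$ and has cost $0$. Hence $V^\circ\le V\le0$. Lemma \ref{easy} gives $V^\circ\ge\lim V_N=0$.
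\end{proof}

\begin{remark}
The delay lets the planner know a key of $k$ digits in advance, while the generator reads it from a state whose resolution, in case i), is only polynomial in $1/k$. The recursive term makes it unprofitable to fix the challenges beforehand. By Theorem \ref{rates} ii) and iii), no example satisfying (H) can do without either feature.
\end{remark}

\section{Application to Finance}

Consider the cooperative version of the market in \cite[Section 6]{HM}, with constant market coefficients. Investor $i$ holds an amount $v^i(t)$ in a risky asset, and his wealth and recursive cost satisfy
\[
\left\{
\begin{aligned}
dX^i(t)&=\big(r_0X^i(t)+r_1X^i(t-l)+g(\nu^N(t))+(r_2-r_0)v^i(t)\big)dt+\bar\sigma v^i(t)dW^i(t),\\
-dY^i(t)&=f(t,Y^i(t),\mu^N(t),v^i(t))dt-\sum_jZ^{ij}(t)dW^j(t),\qquad Y^i(T)=X^i(T).
\end{aligned}
\right.
\]
Assume that the initial wealth is constant, that positions lie in a compact set, and that $f,g$ are Lipschitz. Then (H) holds. Lemma \ref{easy} and Theorem \ref{rates} give the following guarantee.

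\begin{corollary}
Let $v$ be an $\eps$-optimal portfolio for the mean-field problem with public signal, and implement it as in Lemma \ref{easy}. Among all centralized strategies of the $N\ge3$ investors, it is optimal up to
\[
\eps+C\sqrt{\log\log N/\log N}.
\]
The bound improves to $\eps+CN^{-c}$ if $r_1=0$, or if the cost is additive. In the additive case the same bound holds for every $\eps$-optimal portfolio of the problem without a signal.
\end{corollary}

We do not claim that this particular market converges slowly. Theorem \ref{slow} shows that an algebraic guarantee for recursive costs with delay cannot follow from smoothness of the coefficients alone.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{stab}]
We take conditional laws at time $t$ as marginals of a regular conditional law of the whole path. They are then right-continuous, and they are adapted by the definition of a basis. By (\ref{w2}), the Burkholder--Davis--Gundy inequality and Gronwall's lemma, Picard iteration gives a unique $X$ with the stated moments. The same inequalities give $E\sup_t|X-X'|^2\le C\mathcal R^2$.

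For the backward equation, on an interval $[s,s']$ put
\[
\|(Y,Z)\|_p=\Big\|\sup_{[s,s']}|Y|+\Big(\int_s^{s'}|Z|^2dt\Big)^{1/2}\Big\|_{L^p}.
\]
Given a terminal value $\xi$ and a driver $\varphi$, set $Y(t)=E[\xi+\int_t^{s'}\varphi\,dr|\cH_t]$. Let $\int Z\cdot dW+M$ be the Kunita--Watanabe decomposition of its martingale part. The quadratic variation of this martingale dominates $\int|Z|^2dt$. The inequalities of Doob and Burkholder--Davis--Gundy therefore give
\begin{equation}\label{lin}
\|(Y,Z)\|_p\le C_p\Big\||\xi|+\int_s^{s'}|\varphi|dt\Big\|_{L^p}.
\end{equation}
By (H) and (\ref{w2}), changing the arguments $(Y,Z)$ of $f$, together with the conditional law, by $(\delta Y,\delta Z)$ changes the driver by a process $\delta f$ with
\[
\Big\|\int_s^{s'}|\delta f|dt\Big\|_{L^p}\le C\sqrt{s'-s}\,\|(\delta Y,\delta Z)\|_p.
\]
So the solution map is a contraction on intervals whose length depends only on $p$ and the data. Patching finitely many intervals gives existence, uniqueness and (\ref{mom}), the bound on $M$ being read from the equation.

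Finally apply (\ref{lin}) with $p=2$ to $(Y-Y',Z-Z')$ on the same intervals, starting from the last one. Absorbing the Lipschitz term at each step gives $E\sup_t|Y-Y'|^2\le C\mathcal R^2$, and (\ref{defect}) follows.
\end{proof}

\end{document}
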